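# A Non-Convex First-Order Fusion Model Is Linear or Unsolvable for Almost All Finely Sampled Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Huang and Zhu introduced a first-order variational model for image fusion and stated that it has a minimizer in $W^{1,2}(\Omega)$ for all bounded planar data. This fails whenever the potential is non-convex. We determine what holds instead on bounded Lipschitz domains of dimension $n\ge2$. Consider images with gray values in $[0,1]$ that are constant on pixels of sufficiently small side $h$. Outside a closed set of codimension at least $c\,h^{-(n-1)/2}$, the non-convex continuum energy has a minimizer if and only if the gradient of a linear Tikhonov filter does not exceed a fixed threshold. In that case the filter gives the minimizer. The exceptional set cannot be omitted in general, and the conclusion is false for $n=1$. The same alternative holds for generic bounded data of bounded variation, and for a class of radial potentials with quadratic growth.

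**AMS subject classifications:** 49J10, 49J45, 94A08

**Key words:** Image fusion, non-convex variational model, relaxation, nonexistence of minimizers.

## 1. Introduction

An infrared camera records where a scene is warm, and an ordinary camera records its edges and texture. Fusion methods merge two registered pictures of these kinds into one, and variational methods do so by minimizing an energy. Ma *et al.* [13] kept the fused image $s$ close to the infrared image $u$ and penalized the total variation of $s-v$, where $v$ is the visible image. To counter the staircasing and loss of contrast caused by total variation, Zhu [16] introduced the potential

$$\phi_a(t)=\begin{cases} t^2/(2a), & 0\le t\le a,\\ a\ln (t/a)+a/2, & t>a.\end{cases}$$

In 2024, Yang, Huang and Zhu [15] combined these ideas. In terms of $q=s-v$, their energy is

$$E(q)=\int_\Omega\big[\phi_a(|\nabla q|)+\eta|\nabla q|^2\big]dx+\frac\lambda2\int_\Omega q^2dx+\frac\alpha2\int_\Omega\big(q-(u-v)\big)^2dx, \tag{1.1}$$

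with $a,\eta,\lambda,\alpha>0$. For $\eta\ge1/(2a)$ it is convex, and the direct method gives a minimizer. The model is intended for the non-convex range $0<\eta<1/(2a)$.

In one dimension, a minimizer exists whenever $u$ and $v$ are simple functions [15, Theorem 2.2]. The main existence theorem [15, Theorem 2.3] asserts the same for all bounded $u,v$ on a planar Lipschitz domain. Its proof shows that the relaxed energy has a minimizer and that the two infima agree. These facts do not imply attainment for $E$, and the theorem is false (Example 2.1). A counterexample does not settle the practical question, however. Digital images are piecewise constant, and for such data the one-dimensional theorem has no exceptions.

Attainment in scalar non-convex problems has been studied extensively. Chipot *et al.* [6] proved existence for a perturbed non-convex model of signal smoothing, and oscillations in a related image model were computed in [7]. Cellina [5] and Friesecke [10] studied attainment for affine boundary data. General existence theorems in higher dimensions assume that the convex envelope is affine on each component of the set where it differs from the integrand. This fails for (1.1). We refer to Krömer [12] for an account of these theorems and for existence results in the radially symmetric case.

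The work closest to ours concerns two-phase optimal design. Following Murat and Tartar [14], Casado-Díaz [2, 3] and Casado-Díaz, Conca and Vásquez-Varas [4] used Sobolev regularity of the flux to show that an unrelaxed solution forces the domain to be a ball, under smoothness and topological assumptions. These characterizations concern a constant source or a first eigenfunction, and they end with a symmetry theorem. Our Lemma 2.3 adapts their idea that an unrelaxed solution constrains the curl of the flux. For arbitrary images no symmetry theorem is available, and we use a quantitative perturbation estimate instead.

Our results for $n\ge2$ and $0<\eta<1/(2a)$ are the following.

- For bounded data of locally bounded variation, a minimizer with an edge imposes at least $c\rho^{1-n}$ constraints on the data at every small scale $\rho$ (Lemma 2.3 and Proposition 3.1).
- For images with values in $[0,1]$ and sufficiently small pixel size $h$, outside a set of codimension at least $c\,h^{-(n-1)/2}$, either a linear filter minimizes (1.1) or nothing does (Theorem 4.1 and Corollary 4.1).
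- The same alternative holds on an open dense subset of $BV(\Omega)\cap L^\infty(\Omega)$, and almost surely for non-degenerate random series in that space (Corollary 4.2).

Section 2 introduces the relaxed problem and a necessary condition for attainment. Section 3 proves the perturbation estimate, and Section 4 derives the main theorem. Section 5 concludes the paper.

## 2. The first-order model and its relaxation

Let $\Omega\subset\mathbb R^n$ be a bounded, connected, open Lipschitz set. We write $H^1=W^{1,2}$, and $\|\cdot\|$ denotes the norm of $L^2(\Omega)$. Put

$$\mu=\lambda+\alpha,\qquad f=\frac{\alpha}{\mu}(u-v),\qquad \psi(t)=\phi_a(t)+\eta t^2 .$$

Up to an additive constant, (1.1) equals

$$E_f(q)=\int_\Omega\psi(|\nabla q|)\,dx+\frac\mu2\|q-f\|^2,\qquad q\in H^1(\Omega).$$

We use only the following properties of $\psi$.

**(H)** The function $\psi\in C^1([0,\infty))$ satisfies $\psi(0)=\psi'(0)=0$. There are $0<\theta_1<\theta_2$ and $0<k_0\le k_1$ such that $\psi$ is $C^2$, with $k_0\le\psi''\le k_1$, on $[0,\theta_1]$ and on $[\theta_2,\infty)$. It has the same tangent line at $\theta_1$ and $\theta_2$, and lies strictly above this line on $(\theta_1,\theta_2)$.

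Let $\tau>0$ be the slope of the common tangent. The convex envelope $\psi^{**}$ equals this tangent on $[\theta_1,\theta_2]$ and equals $\psi$ elsewhere.

**Lemma 2.1.** *If $0<\eta<1/(2a)$, then $\psi(t)=\phi_a(t)+\eta t^2$ satisfies* (H), *with $\theta_1<a$ and $\theta_2>t_*:=\sqrt{a/(2\eta)}$.*

*Proof.* Let $k=1/a+2\eta$. Then $\psi'(t)=kt$ on $[0,a]$ and $\psi'(t)=a/t+2\eta t$ on $[a,\infty)$. Thus $\psi'$ increases up to $a$, decreases on $[a,t_*]$, and increases afterwards.

For $\tau\in[\psi'(t_*),\psi'(a)]$, let $\theta_1\le a$ and $\theta_2\ge t_*$ solve $\psi'=\tau$. The integral $\int_{\theta_1}^{\theta_2}(\psi'-\tau)\,dt$ is continuous in $\tau$. It is positive at the left end of this range and negative at the right end, so it vanishes at an interior value. This value gives a common tangent. The graph lies strictly above it on $(\theta_1,\theta_2)$, because $\psi'-\tau$ is first positive and then negative there. Finally, $0<2\eta-a/\theta_2^2\le\psi''\le2\eta$ on $[\theta_2,\infty)$. □

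From now on $\psi$ is any function satisfying (H). Let $A$ be the gradient of $\xi\mapsto\psi^{**}(|\xi|)$. It satisfies $A(\xi)\cdot\xi\ge c|\xi|^2$. Being the $k_1$-Lipschitz gradient of a convex function, it also satisfies

$$\big(A(\tilde\xi)-A(\xi)\big)\cdot(\tilde\xi-\xi)\ge k_1^{-1}|A(\tilde\xi)-A(\xi)|^2. \tag{2.1}$$

Replacing $\psi$ by $\psi^{**}$ gives a strictly convex, coercive energy $E_f^{**}$. For $f\in L^2(\Omega)$, its unique minimizer $q_f$ is characterized by

$$\int_\Omega A(\nabla q_f)\cdot\nabla\varphi\,dx+\mu\int_\Omega(q_f-f)\varphi\,dx=0\qquad\text{for all }\varphi\in H^1(\Omega). \tag{2.2}$$

Table 1 lists the quantities attached to $f$. A tilde marks those attached to a second datum $\tilde f$.

*Table 1: Notation.*

| Symbol | Definition |
|---|---|
| $q=q_f$ | the relaxed minimizer |
| $\sigma$ | the flux $A(\nabla q)$ |
| $F$ | $\mu(q-f)=\operatorname{div}\sigma$ |
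| $\theta$ | the clipped slope $\min\{\max\{\lvert\nabla q\rvert,\theta_1\},\theta_2\}$ |
| $p=p_f$ | the normalized gradient $\nabla q/\theta$ |

The flux is a non-degenerate function of $p$. To see this, set $\beta(t)=\psi'(\theta_1t)$ for $t\le1$ and $\beta(t)=\psi'(\theta_2t)$ for $t\ge1$. Then $\beta(1)=\tau$ and

$$\sigma=\hat A(p),\qquad \hat A(\xi):=\beta(|\xi|)\,\xi/|\xi| .$$

Away from the origin and the unit sphere, $D\hat A$ is symmetric with eigenvalues in $[k_0\theta_1,k_1\theta_2]$. Integration along segments shows that $\hat A$ is bi-Lipschitz. It also shows that any two measurable vector fields satisfy

$$\hat A(\tilde p)-\hat A(p)=\Xi\,(\tilde p-p), \tag{2.3}$$

where $\Xi$ is a measurable symmetric matrix field with eigenvalues in that interval.

The next lemma collects standard facts.

**Lemma 2.2.** *Let $f,\tilde f\in L^2(\Omega)$. The energy $E_f$ has a minimizer if and only if $|\nabla q_f|\notin(\theta_1,\theta_2)$ a.e., and the minimizer is then $q_f$. Moreover, $\|q_f\|_\infty\le\|f\|_\infty$ and*

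$$\|\tilde p-p\|^2+\|\tilde q-q\|^2\le C\int_\Omega(\tilde f-f)(\tilde q-q)\,dx. \tag{2.4}$$

*In particular, $f\mapsto(q_f,p_f)$ is Lipschitz from $L^2$ to $L^2\times L^2$.*

*Proof.* By the relaxation theorem [8, Theorem 9.1], there are $q_j\in H^1(\Omega)$ with $q_j\to q_f$ in $L^2$ and $\int\psi(|\nabla q_j|)\to\int\psi^{**}(|\nabla q_f|)$. Hence $\inf E_f=E_f^{**}(q_f)$. Since $E_f\ge E_f^{**}$, only $q_f$ can minimize $E_f$. It does so exactly when $\psi(|\nabla q_f|)=\psi^{**}(|\nabla q_f|)$ a.e.

Truncation at $\pm\|f\|_\infty$ does not increase $E_f^{**}$, which gives the $L^\infty$ bound. For (2.4), subtract the two equations (2.2), test with $\tilde q-q$, and use (2.1) and (2.3). □

**Example 2.1.** Take $q\in C_c^\infty(\Omega)$ with $\max|\nabla q|>\theta_1$, and set $f=q-\mu^{-1}\operatorname{div}A(\nabla q)$. Then $f$ is bounded and $q=q_f$. Since $\theta_1<|\nabla q|<\theta_2$ on a nonempty open set, $E_f$ has no minimizer. Thus [15, Theorem 2.3] fails on every domain and for every $0<\eta<1/(2a)$.

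It also fails for gray values in $[0,1]$ with the parameters $a=2$, $\eta=10^{-4}$, $\lambda=\alpha=2000$ used in [15]. The common tangent condition reads

$$\eta\theta_2^2-a\ln(\theta_2/a)+a/2=k\theta_1^2/2<1.001 .$$

The left side increases for $\theta_2>100$ and exceeds $1.6$ at $330$. Hence $\theta_2<330$ and $\theta_1=\psi'(\theta_2)/k<0.15$. On the unit square, let $q=\frac1{10}\cos\pi x_1$, which has zero normal flux, and define $f$ as above. Then $|f|<0.11$, and the images $u=\frac12+f$, $v=\frac12-f$ admit no minimizer.

Two sets of data will be important:

$$\mathcal T=\{f\in L^2(\Omega):\|\nabla q_f\|_\infty\le\theta_1\},\qquad \mathcal Z=\{f\in L^2(\Omega):\operatorname{curl}p_f=0\text{ in }\mathcal D'(\Omega)\}.$$

By Lemma 2.2, both are closed in $L^2(\Omega)$, and $E_f$ has a minimizer for every $f\in\mathcal T$.

For the fusion potential, $\mathcal T$ is described by a linear filter. Let $q^{\rm lin}$ be the weak solution of

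$$-\Big(\frac1a+2\eta\Big)\Delta q^{\rm lin}+(\lambda+\alpha)q^{\rm lin}=\alpha(u-v)\ \text{ in }\Omega,\qquad \partial_\nu q^{\rm lin}=0\ \text{ on }\partial\Omega. \tag{2.5}$$

Since $\theta_1<a$, equations (2.2) and (2.5) coincide for functions of slope at most $\theta_1$. By uniqueness, $f\in\mathcal T$ if and only if $\|\nabla q^{\rm lin}\|_\infty\le\theta_1$, and then $q_f=q^{\rm lin}$.

The following necessary condition is modelled on [2, 4]. For difference quotient estimates of the flux, see also [1].

**Lemma 2.3.** *If $f\in L^2(\Omega)\cap BV_{\rm loc}(\Omega)$ and $E_f$ has a minimizer, then $f\in\mathcal Z$.*

*Proof.* We first show that $p\in W^{1,1}_{\rm loc}$. Let $\partial^t$ be the difference quotient with small step $t$ in a coordinate direction, and let $0\le\chi\in C_c^\infty(\Omega)$. Put

$$I_t=\int\frac{\chi^2|\partial^t\sigma|^2}{1+(\partial^tq)^2}\,dx .$$

Test the differenced equation (2.2) with $\chi^2\arctan(\partial^tq)$. Using (2.1) and dropping a nonnegative term, we get

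$$k_1^{-1}I_t\le\pi I_t^{1/2}\Big(\int|\nabla\chi|^2\big(1+(\partial^tq)^2\big)dx\Big)^{1/2}+\frac{\pi\mu}2\int\chi^2|\partial^tf|\,dx .$$

Hence $I_t$ stays bounded as $t\to0$. For measurable $S\subset\operatorname{supp}\chi$,

$$\int_S\chi|\partial^t\sigma|\,dx\le I_t^{1/2}\Big(\int_S\big(1+(\partial^tq)^2\big)dx\Big)^{1/2}.$$

Since $\partial^tq$ converges in $L^2_{\rm loc}$, the functions $\chi\,\partial^t\sigma$ are equi-integrable along any sequence $t\to0$. The Dunford–Pettis theorem gives $\sigma\in W^{1,1}_{\rm loc}$. Therefore $p=\hat A^{-1}(\sigma)\in W^{1,1}_{\rm loc}$.

Fix $i\ne j$ and let $b=p_je_i-p_ie_j$. Since $\theta p=\nabla q$, we have $\operatorname{div}(\theta b)=0$. Let a subscript $\varepsilon$ denote mollification. The commutator lemma [9, Lemma II.1] states that, for $b\in W^{1,1}_{\rm loc}$ and $\theta\in L^\infty$,

$$\big(\operatorname{div}(\theta b)-\theta\operatorname{div}b\big)_\varepsilon-b\cdot\nabla\theta_\varepsilon\to0\quad\text{in }L^1_{\rm loc}.$$

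Thus $b\cdot\nabla\theta_\varepsilon\to-\theta\operatorname{div}b$ in $L^1_{\rm loc}$.

By Lemma 2.2, $\theta\in\{\theta_1,\theta_2\}$ a.e. With $P(t)=(t-\theta_1)(t-\theta_2)$, we pass to the limit in

$$\operatorname{div}\big(P(\theta_\varepsilon)b\big)=P'(\theta_\varepsilon)\,b\cdot\nabla\theta_\varepsilon+P(\theta_\varepsilon)\operatorname{div}b$$

and obtain $\theta P'(\theta)\operatorname{div}b=0$. Since $\theta P'(\theta)\neq0$ a.e., it follows that $\partial_ip_j-\partial_jp_i=\operatorname{div}b=0$. □

## 3. Rigidity of an edge

Let $n\ge2$, fix $M>0$, and put $\mathcal Z_M=\{f\in\mathcal Z:\|f\|_\infty\le M\}$. For such data $|F|\le2\mu M$. Unless stated otherwise, constants depend only on $\Omega,\psi,\mu,M$. In particular, they do not depend on the total variation of $f$, which may grow without bound as a pixel grid is refined.

**Lemma 3.1.** *There is $\gamma\in(0,1)$ with the following property. For every open $\Omega'\Subset\Omega$ there is a constant $C$ such that all $f\in\mathcal Z_M$ satisfy*

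$$\|p\|_{C^{0,\gamma}(\Omega')}\le C,\qquad \int_{B_\rho(x)}|\nabla p|^2\le C\rho^{n-2}\quad\text{whenever }B_{2\rho}(x)\subset\Omega'.$$

*Proof.* On any ball in $\Omega$ we have $p=\nabla w$ and $\operatorname{div}\hat A(\nabla w)=F$. By (2.3), the difference quotient in direction $e_j$ solves

$$\operatorname{div}(\Xi\nabla\partial^tw)=\partial_jF_t,\qquad F_t(x)=\int_0^1F(x+t'te_j)\,dt'.$$

Here $|F_t|\le2\mu M$. Also $\|p\|\le C$, by (2.4) with $\tilde f=0$. The De Giorgi–Nash estimate [11, Theorem 8.24] bounds the interior Hölder norm of $\partial^t w$ in terms of its $L^2$ norm and $\|F_t\|_\infty$. Caccioppoli's inequality then gives the integral bound. Both bounds are uniform in $t$, and we let $t\to0$. □

For $f\in\mathcal Z_M$, define the *edge set* $\Sigma$ as the support in $\Omega$ of $\theta-\theta_1$. It is nonempty exactly when $f\notin\mathcal T$. By the definition of $p$,

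$$\theta=\theta_1\text{ a.e. in }\{|p|<1\},\qquad\theta=\theta_2\text{ a.e. in }\{|p|>1\}. \tag{3.1}$$

These two sets are open, so $|p|=1$ on $\Omega\cap\partial\Sigma$. We next find a point of $\partial\Sigma$ at a controlled distance from $\partial\Omega$.

**Lemma 3.2.** *There is an open set $\Omega_0\Subset\Omega$ that meets $\partial\Sigma$ for every $f\in\mathcal Z_M\setminus\mathcal T$.*

*Proof.* Suppose that $z\in H^1(\Omega)$ vanishes outside a set of measure at most $\varepsilon\le|\Omega|/2$. By (2.2) and the Sobolev–Poincaré inequality,

$$\int_\Omega\sigma\cdot\nabla z\,dx\le2\mu M\int_\Omega|z|\,dx\le C_0\varepsilon^{1/n}\int_\Omega|\nabla z|\,dx. \tag{3.2}$$

Choose $t$ with $|\{q>t\}|\le\varepsilon\le|\{q\ge t\}|$ and take $z=(q-t)_+$. We have $\sigma\cdot\nabla q\ge c|\nabla q|^2$, and $\nabla q=0$ a.e. on $\{q=t\}$. So (3.2) and the Cauchy–Schwarz inequality give

$$\int_{\{q\ge t\}}|\nabla q|^2dx\le C\varepsilon^{1+2/n}.$$

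Fix $\varepsilon$ so small that the right side is at most $\theta_1^2\varepsilon/2$ and that $C_0\varepsilon^{1/n}<\tau$. Then $\{|p|<1\}$, which agrees a.e. with $\{|\nabla q|<\theta_1\}$, has measure at least $\varepsilon/2$.

The fundamental group of $\Omega$ is finitely generated, because $\overline\Omega$ is a compact manifold with boundary. Choose a connected open $\Omega_0\Subset\Omega$ that contains generating loops and satisfies $|\Omega\setminus\Omega_0|<\varepsilon/2$. This choice is independent of $f$. The set $\Omega_0$ meets $\{|p|<1\}$, so it is not contained in $\Sigma$.

Suppose that $\Omega_0\cap\Sigma=\emptyset$. The field $\nabla q-\theta_1p=(\theta-\theta_1)p$ is curl-free and vanishes in $\Omega_0$, so all its periods vanish. It therefore equals $\nabla z$ for some $z$ that vanishes in $\Omega_0$. Since $\Omega$ is Lipschitz and $\nabla z\in L^2$, we have $z\in H^1(\Omega)$.

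Where $\nabla z\neq0$, it points in the direction of $\sigma$, and $|\sigma|\ge\tau$. Thus $\sigma\cdot\nabla z\ge\tau|\nabla z|$, and (3.2) forces $\nabla z=0$. This contradicts $f\notin\mathcal T$. Hence the connected set $\Omega_0$ meets both $\Sigma$ and its complement. □

Write $x=(x',x_n)$, and let $U_r(\bar x)=\{x:|x'-\bar x'|<r,\ |x_n-\bar x_n|<r\}$.

**Lemma 3.3.** *There are $r,\varepsilon_0\in(0,1)$ such that, for each $f\in\mathcal Z_M\setminus\mathcal T$, one can choose Euclidean coordinates with the following properties. The cylinder $U=U_r(0)$ lies in a subdomain $\Omega_1\Subset\Omega$ independent of $f$. For every $\tilde f\in\mathcal Z_M$ with $\|\tilde f-f\|\le\varepsilon_0$, including $\tilde f=f$, we have in $U$:*

(i) *$\tilde p=\nabla\tilde w$, with $\tilde w(0)=0$ and $|\tilde p-e_n|\le1/10$;*

(ii) *$\tilde q=\tilde Q(\tilde w)$ for a $\theta_2$-Lipschitz function $\tilde Q:\mathbb R\to\mathbb R$;*

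(iii) *$|\tilde p|-1$ does not take both signs on any level set of $\tilde w$.*

*Moreover, $\Gamma=\{w=0\}\cap U$ is the graph of a $\frac19$-Lipschitz function over $\{|x'|<r\}$, and $|p|=1$ on $\Gamma$.*

*Proof.* Fix $\Omega_0\Subset\Omega_1\Subset\Omega$. Place the origin at a point of $\Omega_0\cap\partial\Sigma$, and rotate so that $p(0)=e_n$. By Lemma 3.1, there is a uniform $r$ such that $U_{5r}(0)\subset\Omega_1$ and $|p-e_n|\le1/20$ there. The difference $\tilde p-p$ is bounded in $C^{0,\gamma}(\Omega_1)$ and has $L^2$ norm at most $C\varepsilon_0$. Thus $|\tilde p-p|\le1/20$ in $U_{4r}(0)$ if $\varepsilon_0$ is small. This proves (i) in $U_{4r}(0)$, and the graph property follows.

Since $\partial_n\tilde w\ge9/10$, the map $\Phi(x)=(x',\tilde w(x))$ is a $C^1$ diffeomorphism of $U_{4r}(0)$ onto its image. The bound $|\tilde w(x)-x_n|\le|x|/10$ gives

$$\Phi(U)\subset O:=\{|x'|<r\}\times(-2r,2r)\subset\Phi(U_{4r}(0)).$$

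Because $\nabla\tilde q=\tilde\theta\nabla\tilde w$, the gradient of $\tilde q\circ\Phi^{-1}$ is $(\tilde\theta\circ\Phi^{-1})e_n$. So on $O$ this function depends only on the last variable. That is, $\tilde q=\tilde Q(\tilde w)$ and $\tilde\theta=\tilde Q'(\tilde w)$ a.e. in $\Phi^{-1}(O)$. Extending $\tilde Q$ to $\mathbb R$ gives (ii).

If $|\tilde p|<1$ at a point of the level $\{\tilde w=t\}$, then (3.1) gives $\tilde Q'=\theta_1$ a.e. near $t$. If $|\tilde p|>1$ at a point of this level, then $\tilde Q'=\theta_2$ a.e. near $t$. These conclusions exclude each other, which proves (iii).

Finally, $\theta=Q'(w)$ shows that $\Sigma$ corresponds under $\Phi$ to the product of $\{|x'|<r\}$ with a relatively closed subset of $(-2r,2r)$. Since $0\in\partial\Sigma$, we obtain $\Gamma\subset\partial\Sigma$. Hence $|p|=1$ on $\Gamma$. □

We now perturb the datum by thin dipole layers that raise the flux on one part of $\Gamma$ and lower it on a neighboring part. Property (iii) prevents the perturbed datum from staying in $\mathcal Z_M$.

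**Proposition 3.1.** *There are $\rho_0,c_1,C_1>0$ with the following property. For each $f\in\mathcal Z_M\setminus\mathcal T$ and $0<\rho\le\rho_0$, there is a subspace $Y\subset H_0^1(\Omega)$ with $\dim Y\ge c_1\rho^{1-n}$ such that*

$$\rho^2\|\nabla g\|\le C_1\|\tilde f-f-g\| \tag{3.3}$$

*for all $g\in Y$ and all $\tilde f\in\mathcal Z_M$ with $\|\tilde f-f\|\le\varepsilon_0$.*

*Proof.* We use the coordinates of Lemma 3.3. Let $K\ge8$ and $0<\kappa\le1/4$, and suppose that $K\rho\le r/4$. Until the last step, constants are independent of $K,\kappa,\rho$. Set

$$\delta=\kappa\rho,\qquad\ell=\delta\rho^{n/2}.$$

*Step 1: construction of $Y$.* Choose points $x^1,\dots,x^m\in\Gamma$ with $|(x^i)'|\le r/2$ and mutual distances at least $2K\rho$. We can take $m\ge c(K\rho)^{1-n}$. The balls $B^i=B_{K\rho}(x^i)$ are disjoint and lie in $U$. Put $U^i=U_\rho(x^i)\subset B_{2\rho}(x^i)$.

Fix nonnegative smooth functions $b_+,b_-$ with disjoint compact supports in the unit ball of $\mathbb R^{n-1}$, such that $b_-(x')=b_+(-x')$ and $\int b_\pm^2=1$. This is possible because $n\ge2$. Write $b^i_\pm(x')=b_\pm((x'-(x^i)')/\rho)$. Fix also $\zeta\in C_c^\infty((-1,1);[0,1])$ that equals $1$ on $[-\frac12,\frac12]$ and is nondecreasing on $(-1,0)$. In $U^i$ define

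$$G_i=\delta\,(b_+^i-b_-^i)\,\zeta(w/\delta),\qquad g_i=\partial_nG_i=(b_+^i-b_-^i)\,\zeta'(w/\delta)\,\partial_nw .$$

In $U^i$ we have $|w-(x_n-x^i_n)|\le\rho/7$. Hence these functions are compactly supported in $U^i\cap\{|x_n-x_n^i|<\rho/2\}$, and we extend them by zero. Along each vertical segment of $U^i$, the function $w$ increases through the whole interval $[-\delta,\delta]$. Substituting $t=w(x',x_n)$ and using $\int b_+=\int b_-$, we obtain

$$\int g_i\,P(w)\,dx=0\ \text{ for all }P\in C(\mathbb R),\qquad \int|g_i|\,dx_n\le C\delta,\qquad\|G_i\|\le C\kappa^{1/2}\ell. \tag{3.4}$$

By Lemma 3.1, $g_i\in H_0^1(\Omega)$ and

$$\|\nabla g_i\|\le C\kappa^{-1}\rho^{n/2-1}. \tag{3.5}$$

Let $Y$ be the span of the $g_i$. It has dimension $m$.

Take $g=\sum y_ig_i$ with $y\in\mathbb R^m$, and take $\tilde f$ as in the statement. Write

$$R=\tilde f-f-g,\qquad z=\tilde q-q,\qquad\omega=\tilde w-w,$$

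$$d_i=\|\nabla\omega\|_{L^2(U^i)},\qquad D=\big(\|\tilde p-p\|^2+\|z\|^2\big)^{1/2}.$$

The Euclidean norm of $d=(d_i)$ satisfies $|d|\le D$, and

$$\tilde F-F=\mu(z-R)-\mu y_i\,\partial_nG_i\quad\text{in }B^i. \tag{3.6}$$

Let $\bar\omega_i$ be the mean of $\omega$ over $U^i$. Let $N_i(x')$ be the supremum of $|\omega-\bar\omega_i|$ on the vertical segment of $U^i$ above $x'$. Integration along these segments and Poincaré's inequality give

$$\int N_i\,dx'\le\int_{U^i}\Big(\frac{|\omega-\bar\omega_i|}{2\rho}+|\partial_n\omega|\Big)dx\le C\rho^{n/2}d_i. \tag{3.7}$$

*Step 2: a global bound.* Put $P_i(t)=\tilde Q(t+\bar\omega_i)-Q(t)$. By Lemma 3.3(ii), $|z-P_i(w)|\le\theta_2N_i$ in $U^i$. Hence (3.4) and (3.7) yield $|\int g_iz\,dx|\le C\ell d_i$. Inserting this in (2.4), we get $D^2\le C(\ell|y||d|+\|R\|\|z\|)$. Therefore

$$D\le C\big(\ell|y|+\|R\|\big). \tag{3.8}$$

*Step 3: a local improvement.* By (2.3), $\operatorname{div}(\Xi\nabla\omega)=\tilde F-F$ in $B^i$. Split $\omega=\omega_0+\omega_1$, where $\omega_1\in H_0^1(B^i)$ solves the same equation. Testing with $\omega_1$ and using (3.6), (3.4) and Poincaré's inequality gives

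$$\|\nabla\omega_1\|_{L^2(B^i)}\le C\big(K\rho\|z-R\|_{L^2(B^i)}+\kappa^{1/2}\ell|y_i|\big).$$

The function $\omega_0$ solves the homogeneous equation. Caccioppoli's inequality, the De Giorgi–Nash estimate and Poincaré's inequality give

$$\|\nabla\omega_0\|_{L^2(B_{2\rho}(x^i))}\le C\rho^{n/2-1}\operatorname*{osc}_{B_{4\rho}(x^i)}\omega_0\le CK^{1-n/2-\gamma}\|\nabla\omega_0\|_{L^2(B^i)} .$$

We add the two estimates, use $n\ge2$, and sum the squares over the disjoint balls. This gives

$$|d|\le C\big(K^{-\gamma}D+K\rho(D+\|R\|)+\kappa^{1/2}\ell|y|\big). \tag{3.9}$$

*Step 4: the sign condition.* We claim that

$$\ell|y_i|\le C\big(d_i+\rho\|z-R\|_{L^2(U^i)}\big). \tag{3.10}$$

To compare integrals over two different level sets, we use the classical energy-momentum identity. Define $W$ by $W'=\beta$ and $W(1)=\tau$, and put

$$\Lambda(t)=t\beta(t)-W(t),\qquad T(\xi)=\xi_n\hat A(\xi)-W(|\xi|)e_n .$$

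Since $\Lambda(1)=0$ and $\Lambda'=t\beta'>0$ a.e., $\Lambda(t)$ has the sign of $t-1$. The field $\tilde p$ is continuous, curl-free and locally in $H^1$. Consequently

$$\operatorname{div}T(\tilde p)=\tilde F\tilde p_n+\hat A(\tilde p)\cdot(\nabla\tilde p_n-\partial_n\tilde p)=\tilde F\tilde p_n .$$

On a level set of $\tilde w$, with unit normal $\tilde\nu=\tilde p/|\tilde p|$, we have $T(\tilde p)\cdot\tilde\nu=\Lambda(|\tilde p|)\tilde\nu_n$.

Let

$$\varphi_\pm=b_\pm^i(x')\,\zeta\big((x_n-x_n^i)/\rho\big),\qquad S=U^i\cap\{w<0\},\qquad\tilde S=U^i\cap\{\tilde w<\bar\omega_i\}.$$

Since $\varphi_\pm\in C_c^\infty(U^i)$, the divergence theorem gives

$$\tilde J_\pm:=\int_{\tilde S}\big(T(\tilde p)\cdot\nabla\varphi_\pm+\varphi_\pm\tilde F\tilde p_n\big)dx=\int_{U^i\cap\{\tilde w=\bar\omega_i\}}\varphi_\pm\Lambda(|\tilde p|)\tilde\nu_n\,d\mathcal H^{n-1}.$$

Here $\varphi_\pm\ge0$ and $\tilde\nu_n>0$, so Lemma 3.3(iii) implies

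$$\tilde J_+\tilde J_-\ge0. \tag{3.11}$$

The corresponding integrals formed with $p$, $F$ and $S$ vanish, because $|p|=1$ on $\Gamma$. Subtracting them, we obtain

$$\begin{aligned}\tilde J_\pm={}&\int_{U^i}(\mathbf 1_{\tilde S}-\mathbf 1_S)\big(T(\tilde p)\cdot\nabla\varphi_\pm+\varphi_\pm\tilde F\tilde p_n\big)dx\\&+\int_S\Big(\big(T(\tilde p)-T(p)\big)\cdot\nabla\varphi_\pm+\varphi_\pm\tilde F(\tilde p_n-p_n)\Big)dx+\int_S\varphi_\pm(\tilde F-F)p_n\,dx .\end{aligned}$$

On $S\triangle\tilde S$ we have $|w|\le N_i(x')$. Since $\partial_nw\ge9/10$, (3.7) gives $|S\triangle\tilde S|\le C\rho^{n/2}d_i$. The first integrand is bounded by $C/\rho$, so the first integral is at most $C\rho^{n/2-1}d_i$ in absolute value. The second integral obeys the same bound, because $T$ is locally Lipschitz.

In the third integral we insert (3.6). We have $\varphi_\pm=b^i_\pm$ on the support of $g_i$, and $b^i_+b^i_-=0$. Thus

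$$\int_S\varphi_\pm g_ip_n\,dx=\pm I_\pm,\qquad I_\pm:=\int_S(b_\pm^i)^2\zeta'(w/\delta)(\partial_nw)^2dx\ge\tfrac9{10}\,\delta\rho^{n-1}.$$

Altogether,

$$\big|\tilde J_\pm\pm\mu y_iI_\pm\big|\le C\rho^{n/2-1}\big(d_i+\rho\|z-R\|_{L^2(U^i)}\big).$$

If $\frac9{10}\mu|y_i|\delta\rho^{n-1}$ exceeded the right side, then $\tilde J_+$ and $\tilde J_-$ would be nonzero and of opposite signs. This would contradict (3.11), so (3.10) holds.

*Step 5: choice of the parameters.* Sum the squares in (3.10) and use (3.9) and (3.8). We obtain

$$\ell|y|\le C\big(K^{-\gamma}+\kappa^{1/2}+K\rho\big)\big(\ell|y|+\|R\|\big).$$

Fix $K$ large, $\kappa$ small, and then $\rho_0\le r/(4K)$ small, so that $C(K^{-\gamma}+\kappa^{1/2}+K\rho_0)\le1/2$. Then $\ell|y|\le\|R\|$. The $g_i$ have disjoint supports, so (3.5) gives

$$\rho^2\|\nabla g\|\le C\kappa^{-2}\ell|y|\le C\kappa^{-2}\|R\| .$$

This is (3.3). □

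## 4. Existence and nonexistence of minimizers

We say that a finite-dimensional subspace $X\subset L^2(\Omega)$ has *resolution* $h>0$ if

$$\operatorname{dist}_{L^2}(g,X)\le h\|\nabla g\|\qquad\text{for all }g\in H_0^1(\Omega).$$

A *Lipschitz graph of codimension $m$* in $f_0+X$ is a set $\{f_0+\xi+\Psi(\xi):\xi\in X\cap V^\perp\}$, where $V\subset X$ is an $m$-dimensional subspace and $\Psi:X\cap V^\perp\to V$ is Lipschitz. Such a set is closed and has Hausdorff dimension $\dim X-m$.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded, connected, open Lipschitz set. Let $\psi$ satisfy* (H), *and let $\mu,M>0$. There are $c_0,h_0>0$, depending only on $\Omega,\psi,\mu,M$, with the following property.*

*Let $X$ have resolution $h\le h_0$, and let $f_0\in L^2(\Omega)$. Then the closure $\mathcal N$ of $(\mathcal Z_M\setminus\mathcal T)\cap(f_0+X)$ is contained in finitely many Lipschitz graphs of codimension*

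$$m=\big\lceil c_0h^{-(n-1)/2}\big\rceil .$$

*For every $f\in(f_0+X)\setminus\mathcal N$ with $f\in BV_{\rm loc}(\Omega)$ and $\|f\|_\infty\le M$,*

$$E_f\text{ has a minimizer in }W^{1,2}(\Omega)\iff\|\nabla q_f\|_\infty\le\theta_1. \tag{4.1}$$

*Proof.* Lemma 2.2 gives the implication from right to left in (4.1). Conversely, if $E_f$ has a minimizer, then $f\in\mathcal Z_M$ by Lemma 2.3. Since $f\notin\mathcal N$, it follows that $f\in\mathcal T$.

It remains to cover $\mathcal N_0=(\mathcal Z_M\setminus\mathcal T)\cap(f_0+X)$. Set

$$h_0=\frac{\rho_0^2}{2C_1},\qquad c_0=c_1(2C_1)^{-(n-1)/2},\qquad\rho=\sqrt{2C_1h}.$$

For $f\in\mathcal N_0$, let $Y_f$ be an $m$-dimensional subspace of the space given by Proposition 3.1. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $X$. Suppose that $\tilde f\in\mathcal N_0$ and that $\xi=\tilde f-f$ satisfies $\|\xi\|\le\varepsilon_0$. By (3.3), every $g\in Y_f$ satisfies

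$$2h\|\nabla g\|\le\|\xi-g\|\le\|\xi-\Pi g\|+h\|\nabla g\| .$$

Hence

$$h\|\nabla g\|\le\|\xi-\Pi g\|. \tag{4.2}$$

Taking $\xi=0$ shows that $\Pi$ is injective on $Y_f$. So $V_f=\Pi Y_f$ has dimension $m$. For general $\xi$, choose $g$ so that $\Pi g$ is the point of $V_f$ nearest to $\xi$. Since $\|\Pi g\|\le C\|\nabla g\|$, inequality (4.2) gives the cone condition

$$\|\tilde f-f\|\le L\operatorname{dist}(\tilde f-f,V_f),\qquad L=1+C/h. \tag{4.3}$$

The rest is the usual passage from a cone condition to Lipschitz graphs. By compactness of the Grassmannian, there are finitely many $m$-dimensional subspaces $V^j\subset X$ such that the orthogonal projection onto any $V_f$ is within $1/(2L)$, in operator norm, of the projection onto some $V^j$. Split the bounded set $\mathcal N_0$ into finitely many pieces of diameter at most $\varepsilon_0$, on each of which one index $j$ works. For $f,\tilde f$ in the same piece, (4.3) implies

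$$\|\tilde f-f\|\le2L\operatorname{dist}(\tilde f-f,V^j).$$

After translation by $-f_0$, the piece is therefore the graph of a Lipschitz map from a subset of $X\cap(V^j)^\perp$ to $V^j$. Extend this map to a Lipschitz map on all of $X\cap(V^j)^\perp$. The resulting graphs are closed and finite in number, so they also cover $\mathcal N$. □

We apply the theorem to digital images. Let $X_h$ consist of the functions that are constant on each pixel $\Omega\cap h(j+[0,1)^n)$, $j\in\mathbb Z^n$.

**Corollary 4.1.** *Let $n\ge2$ and $0<\eta<1/(2a)$. There are $c_0,h_0>0$, depending only on $\Omega,a,\eta,\lambda,\alpha$, such that the following holds for $h\le h_0$. There is a closed subset of $X_h\times X_h$, of Hausdorff codimension at least $c_0h^{-(n-1)/2}$ and hence of Lebesgue measure zero, outside which every pair $(u,v)$ with values in $[0,1]$ satisfies one of the following:*

(a) *the solution of* (2.5) *has $\|\nabla q^{\rm lin}\|_\infty\le\theta_1$ and is the unique minimizer of* (1.1)*;*

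(b) *$\|\nabla q^{\rm lin}\|_\infty>\theta_1$, and* (1.1) *has no minimizer in $W^{1,2}(\Omega)$.*

*Proof.* Extend $g\in H_0^1(\Omega)$ by zero and apply Poincaré's inequality on each cube. This shows that $X_h$ has resolution $h$. Moreover, $X_h\subset BV_{\rm loc}(\Omega)$. Apply Lemma 2.1 and Theorem 4.1 with $M=1$ and $f_0=0$. The linear map $(u,v)\mapsto\alpha(u-v)/\mu$ is onto $X_h$, so the preimage of a Lipschitz graph has the same codimension. □

Alternative (b) is not vacuous. Since $\mathcal T$ is closed in $L^2$, all data sufficiently close to a datum outside $\mathcal T$ also lie outside $\mathcal T$. For instance, when $h$ is small, almost every pair of pixel images with values in $[0,1]$ that is sufficiently $L^2$-close to the pair in Example 2.1 admits no minimizer.

**Corollary 4.2.** *Let $n\ge2$, and let $\psi$ satisfy* (H).

(i) *Let $\mathcal B$ be a Banach space that is continuously embedded in $L^\infty(\Omega)$, contained in $BV_{\rm loc}(\Omega)$, and dense in $L^2(\Omega)$. Then* (4.1) *holds on an open dense subset of $\mathcal B$. Examples are $BV(\Omega)\cap L^\infty(\Omega)$ and $C^j(\overline\Omega)$ for $j\ge1$.*

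(ii) *Let $\varphi_1,\varphi_2,\dots$ be linearly independent with dense span in $L^2(\Omega)$. Let $\xi_1,\xi_2,\dots$ be independent real random variables with densities, and let $f_0\in L^2(\Omega)$. Suppose that, almost surely, $f=f_0+\sum_j\xi_j\varphi_j$ converges in $L^2$ and belongs to $L^\infty(\Omega)\cap BV_{\rm loc}(\Omega)$. Then* (4.1) *holds almost surely.*

*Proof.* The unit ball of $H_0^1(\Omega)$ is compact in $L^2(\Omega)$. Hence every dense subspace of $L^2(\Omega)$ contains finite-dimensional subspaces of arbitrarily small resolution. By Lemmas 2.2 and 2.3, a datum in $L^2\cap BV_{\rm loc}$ can violate (4.1) only if it belongs to $\mathcal Z\setminus\mathcal T$.

(i) Suppose that $\mathcal B\cap(\mathcal Z\setminus\mathcal T)$ is dense in a nonempty open subset of $\mathcal B$. Since $\mathcal B\cap\mathcal Z$ and $\mathcal B\cap\mathcal T$ are closed in $\mathcal B$, the set $\mathcal Z\setminus\mathcal T$ then contains a ball of $\mathcal B$, with center $f_0$, say. This ball lies in $\mathcal Z_M\setminus\mathcal T$ for some $M$. Choose $X\subset\mathcal B$ of resolution $h_0(M)$. The ball meets $f_0+X$ in a nonempty relatively open set, which contradicts Theorem 4.1.

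(ii) Fix an integer $M$. For large $N$, the space $X=\operatorname{span}(\varphi_1,\dots,\varphi_N)$ has resolution $h_0(M)$. Conditionally on $(\xi_j)_{j>N}$, the datum $f$ has a density on a translate of $X$. By Theorem 4.1 and Fubini's theorem, the Borel set $\mathcal Z_M\setminus\mathcal T$ has probability zero. Now take the union over $M$. □

**Remark 4.1.** Neither the exceptional set nor the assumption $n\ge2$ can be removed from Theorem 4.1. Let $\Omega=(0,1)^n$ with $n\ge1$, and let $f$ be a step function of $x_1$. The one-dimensional relaxed minimizer satisfies (2.2), so it equals $q_f$.

We repeat the argument of [15, Theorem 2.2]. Almost everywhere on $\{|\sigma|=\tau\}$ we have $\sigma'=0$, hence $q_f=f$, and hence $q_f'=0$. But $|q_f'|\ge\theta_1$ on this set, so the set is null and $E_f$ has a minimizer.

On the other hand, if $f$ is not constant, then $tf\notin\mathcal T$ for all large $t$. Otherwise the flux and the oscillation of $q_{tf}$ would stay bounded along a sequence $t\to\infty$. Dividing (2.2) by $t$ and using test functions of mean zero would then show that $f$ is constant. Thus striped images of high contrast violate (4.1). For $n=1$, all step functions outside $\mathcal T$ violate it.

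## 5. Conclusions

The energy (1.1) has a minimizer for all bounded data exactly when $\eta\ge1/(2a)$. In the non-convex range and in dimension at least two, almost every finely sampled pair of images with values in $[0,1]$ is either solved by the linear filter (2.5) or has no minimizer. The images that admit a minimizer with edges lie in a set whose codimension tends to infinity as the grid is refined.

These results concern the continuum energy, not its finite-difference discretizations. We have not computed $h_0$, and we do not claim that the exponent $(n-1)/2$ is optimal. For coarse grids, and for data that are not locally of bounded variation, the criterion of Lemma 2.2 remains valid, but we do not assert the alternative (4.1).

## References

[1] C. CARSTENSEN AND S. MÜLLER, *Local stress regularity in scalar nonconvex variational problems*, SIAM J. Math. Anal. 34 (2002), 495–509.

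[2] J. CASADO-DÍAZ, *Some smoothness results for the optimal design of a two-composite material which minimizes the energy*, Calc. Var. Partial Differential Equations 53 (2015), 649–673.

[3] J. CASADO-DÍAZ, *A characterization result for the existence of a two-phase material minimizing the first eigenvalue*, Ann. Inst. H. Poincaré Anal. Non Linéaire 34 (2017), 1215–1226.

[4] J. CASADO-DÍAZ, C. CONCA, AND D. VÁSQUEZ-VARAS, *The maximization of the p-Laplacian energy for a two-phase material*, arXiv:2101.03435 (2021).

[5] A. CELLINA, *On minima of a functional of the gradient: Necessary conditions*, Nonlinear Anal. 20 (1993), 337–341.

[6] M. CHIPOT, R. MARCH, M. ROSATI, AND G. VERGARA CAFFARELLI, *Analysis of a nonconvex problem related to signal selective smoothing*, Math. Models Methods Appl. Sci. 7 (1997), 313–328.

[7] M. CHIPOT, R. MARCH, AND D. VITULANO, *Numerical analysis of oscillations in a nonconvex problem related to image selective smoothing*, J. Comput. Appl. Math. 136 (2001), 123–133.

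[8] B. DACOROGNA, *Direct Methods in the Calculus of Variations*, 2nd ed., Springer, 2008.

[9] R. J. DIPERNA AND P.-L. LIONS, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989), 511–547.

[10] G. FRIESECKE, *A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems*, Proc. Roy. Soc. Edinburgh Sect. A 124 (1994), 437–471.

[11] D. GILBARG AND N. S. TRUDINGER, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[12] S. KRÖMER, *Existence and symmetry of minimizers for nonconvex radially symmetric variational problems*, arXiv:0704.3901 (2007).

[13] J. MA, C. CHEN, C. LI, AND J. HUANG, *Infrared and visible image fusion via gradient transfer and total variation minimization*, Inf. Fusion 31 (2016), 100–109.

[14] F. MURAT AND L. TARTAR, *Calcul des variations et homogénéisation*, in: Les Méthodes de l'Homogénéisation: Théorie et Applications en Physique, Eyrolles (1985), 319–369.

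[15] W. YANG, Z. HUANG, AND W. ZHU, *Fusing infrared and visible images via a first-order model*, Numer. Math. Theor. Meth. Appl. (2024), doi:10.4208/nmtma.OA-2023-0091.

[16] W. ZHU, *A first-order image restoration model that promotes image contrast preservation*, J. Sci. Comput. 88 (2021), 1–23.
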